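# Adam Accelerates in Zero-Sum Games: An Energy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum games are usually trained with Adam, while theory recommends extragradient and optimistic methods, whose last-iterate gradient norm after $N$ steps is $\Theta(N^{-1/2})$. We prove that unmodified Adam with constant hyperparameters is polynomially faster. We consider smooth convex–concave games in which either the iterates or a gradient sublevel set stay within a bounded distance of the equilibria. Alternating Adam with any negative first-order momentum reaches mean absolute gradient $\tilde O(\sqrt{(1-\rho)/N})$ over a wide range of the second-order momentum $\rho$, and this dependence on $\rho$ is tight. Tuning $\rho$ gives $\tilde O(N^{-3/4})$ with only logarithmic dependence on the dimension, and $\tilde O(N^{-1})$ in any fixed dimension. The speedup disappears if the coordinate-wise normalization is replaced by a scalar one. For simultaneous updates, momentum close to $-1$ gives $\tilde O(N^{-2/3})$ in any fixed dimension, for monotone games with any number of players.

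## 1 Introduction

Zero-sum games such as GANs are commonly trained with Adam (Kingma & Ba, 2015), often with alternating updates and with small or even negative momentum (Gidel et al., 2019). The methods with guarantees are different ones. Extragradient and optimistic gradient descent-ascent converge on all smooth convex–concave games. The worst-case gradient norm of their last iterate is $\Theta(N^{-1/2})$ (Golowich et al., 2020; Gorbunov et al., 2022; Cai et al., 2022).

Feng, Ou & Wang (2026) studied Adam descent-ascent (Adam-DA) through an ODE. They determined when an equilibrium is locally stable, and found that in bilinear games it never is. They also argued, from the ODE and from GAN experiments, that a smaller first-order momentum $\beta$ and a larger second-order momentum $\rho$ lower the $\ell_1$ norm of the gradient. They stated this as a thesis, without proof. The basic question remains:

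*Is Adam a good algorithm for games? Can it be provably faster than the methods designed for them, and which of its ingredients would be responsible?*

We show that it can. The lag in Adam's second-moment estimate dissipates an energy that controls the $\ell_1$ norm of the gradient. A rotation with period $M$ loses energy at rate $1/M^2$ under extragradient, but at rate $1/((1-\rho)M^2)$ under Adam. In high dimension, gradients could evade this damping by changing sign abruptly. Negative momentum penalizes such changes.

### 1.1 Summary of Contributions and Limitations

**Contributions on Global Convergence.** Let $F$ be the gradient field of the game, $L$ its Lipschitz constant, $d$ the dimension, and $R$ an $\ell_\infty$ radius (Assumption 2.2). We prove the following bounds on $\|F(z_N)\|_1/(dLR)$ for the discrete algorithm, including its bias correction.

| Method | Games | Bound | Dimension |
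|---|---|---|---|
| Alternating Adam, $\beta<0$ (Theorem 4.2) | convex–concave | $\tilde O(N^{-3/4})$ | enters through $\log d$ |
| Alternating Adam, $\beta<0$ (Theorem 4.2) | convex–concave | $\tilde O(N^{-1})$ | fixed |
| Adam-DA, $\beta$ near $-1$ (Theorem 4.3) | monotone | $\tilde O(N^{-2/3})$ | fixed |
| Extragradient, optimism, plain momentum (Proposition 5.2) | bilinear | $\Omega(N^{-1/2})$ | $d=2$ |

To our knowledge, these are the first accelerated rates for Adam in games.

**Contributions on Implicit Gradient Regularization.** Theorem 5.1 gives a matching lower bound in $\rho$. The worst-case $\ell_1$ gradient norm of tuned alternating Adam is therefore proportional to $\sqrt{1-\rho}$, up to logarithms, throughout the range of Theorem 4.2. For convex–concave games, this is a sharp worst-case version of the thesis of Feng et al. about $\rho$.

**Limitations.** Gradients are exact and the games are monotone. The hyperparameters are constant during a run, but depend on $L$, $R$ and $N$. In particular, $\epsilon$ is tuned together with the step size. The radius $R$ can exceed the initial distance to equilibrium. The constants are not explicit, and the fixed-dimension constants from our proof grow at least exponentially in $d$. We do not know whether the exponents $3/4$ and $2/3$ are optimal for Adam.

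### 1.2 Related Works

**Adaptive Methods in Games.** The closest work is Feng et al. (2026), whose convergence results are local. Global guarantees for adaptive methods typically add an extragradient or optimistic step (Ene & Nguyen, 2020; Dou & Li, 2021), and do not give a last-iterate rate better than $N^{-1/2}$.

**Momentum and Acceleration in Games.** Gidel et al. (2019) introduced alternating negative momentum. Shugart, Wang & Altschuler (2026) proved that it attains $O(N^{-1/2})$ at a random iterate of a convex–concave game, and asked whether negative momentum can accelerate. We show that it does when combined with Adam's normalization. Like them, we use co-coercivity along the sides of coordinate rectangles. Anchoring attains $O(N^{-1})$, which is optimal when the dimension may grow with $N$ (Yoon & Ryu, 2021). Step-size schedules also accelerate on bilinear games (Shugart & Altschuler, 2025; Wu et al., 2026). We do not improve on these purpose-built methods. Our result is that Adam accelerates without an anchor or a schedule.

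**Energy Methods for Adam.** In minimization, Belotto da Silva & Gazeau (2020) and Barakat & Bianchi (2021) use the continuous-time scaling of Section 3. Their energies add a weighted kinetic term to the objective, whereas ours does not involve the objective. We borrow a logarithmic summation bound from analyses such as Défossez et al. (2020), and the $\ell_1$–$\ell_\infty$ geometry from Xie et al. (2024). Our bound on the cost of a sign change adapts the phase-transition estimate of Modica & Mortola (1977).

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean. Products, quotients and absolute values of vectors are coordinate-wise. For a sequence, $\delta a_n=a_n-a_{n-1}$ and $a_n^+=a_n+a_{n-1}$.

**Zero-Sum Games.** For $\min_x\max_y f(x,y)$, write $z=(x,y)\in\mathbb R^d$ and $F=(\nabla_xf,-\nabla_yf)$. If $f$ is convex–concave, then $F$ is monotone: $\langle F(z)-F(z'),z-z'\rangle\ge0$. A game with any number of players is called monotone if the stacked gradients of the players' costs form a monotone map.

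**Assumption 2.1.** $F$ is monotone and $L$-Lipschitz, and $\mathcal Z=F^{-1}(0)$ is nonempty.

This assumption holds throughout.

**Adam in Zero-Sum Games.** With step size $h>0$ and stability parameter $\epsilon>0$, bias-corrected Adam is
$$
m_n=\frac{1-\beta}{1-\beta^{n+1}}\sum_{k=0}^n\beta^{n-k}g_k,\qquad
s_n^2=\epsilon+\frac{1-\rho}{1-\rho^{n+1}}\sum_{k=0}^n\rho^{n-k}g_k^2,
$$
$$
u_n=m_n/s_n,\qquad z_{n+1}=z_n-hu_n .
$$
*Adam-DA*, the algorithm of Feng et al. (2026), uses $g_n=F(z_n)$. *Alt-Adam* lets the players move in turn:
$$g_n=\big(\nabla_xf(x_n,y_n),\,-\nabla_yf(x_{n+1},y_n)\big).$$
We take $\beta\in(-1,0)$ and $\rho\in(0,1)$, and write
$$
b=1-\rho,\quad \gamma=1-|\beta|,\quad \ell=Lh,\quad \omega=\ell/\sqrt\epsilon,\quad H=\|F(z_0)\|_1+d\sqrt\epsilon .
$$

**Assumption 2.2.** For a given $R>0$, at least one of the following holds.

(i) Every $z$ with $\|F(z)\|_1\le20\|F(z_0)\|_1$ satisfies $\operatorname{dist}_\infty(z,\mathcal Z)\le R$.

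(ii) The iterates satisfy $\operatorname{dist}_\infty(z_n,\mathcal Z)\le R$ for $n\le N$.

Condition (i) does not refer to the algorithm. It holds with finite $R$ for all bilinear and quadratic games satisfying Assumption 2.1, and whenever $\|F(z)\|\to\infty$ as $\|z\|\to\infty$. Condition (ii) is a version of the bounded-iterate assumption of Kingma & Ba (2015).

## 3 Continuous-Time Model and Energy Dissipation

We begin with a heuristic, which the proofs do not use. Let $h\to0$ with $\beta$ fixed and $b=\lambda h$. The formal limit is
$$\dot z=-u=-g/s,\qquad \tfrac{d}{dt}s^2=\lambda(g^2+\epsilon-s^2),\qquad g=F(z).$$
Along this flow,
$$
\frac{d}{dt}\sum_i\Big(\frac{g_i^2+\epsilon}{s_i}+s_i\Big)=-2\langle u,\nabla F\,u\rangle-\frac2\lambda\sum_i\frac{\dot s_i^2}{s_i}\le0 .
$$
The minimum of this energy over $s$ is $2\sum_i\sqrt{g_i^2+\epsilon}$, twice the perturbed $\ell_1$ norm in Feng et al. (2026). The last term dissipates energy even when the game is a pure rotation.

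A coordinate with a large gradient moves by about $h$ per step. On a bounded trajectory, its gradient must therefore change sign every $M\approx R/h$ steps. A gradual change costs a fraction $1/(bM)$ of its energy. An abrupt change over $T$ steps costs only $bT$. Alternating negative momentum adds a cost $1/T$, and $bT+1/T\ge2\sqrt b$. So if $\sqrt b\ge1/(bM)$, the energy should halve every $O(bM^2)$ steps.

For the discrete algorithm, define
$$
w_n=\frac{m_n^2+\epsilon}{s_n}+s_n,\qquad X_n=\frac{(\delta m_n)^2}{s_{n-1}},\qquad Y_n=\frac{(\delta s_n)^2}{b_ns_{n-1}},\qquad b_n=\frac{b}{1-\rho^{n+1}},
$$
$$
W_n=\sum_iw_{n,i},\qquad D_n=\sum_i(\gamma X_{n,i}+Y_{n,i}),\qquad E_n=\max_{k\le n}|\beta|^{n-k}W_k .
$$
We work in two regimes, each with a small parameter $\kappa$.

* **(Alt)** Alt-Adam on a convex–concave $f$, with $b\le c_0$ and $\kappa:=\omega\le c_0$. The positive constants $c_0,c,C$ depend only on $\beta$.
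* **(Sim)** Adam-DA on a monotone game, with $\gamma=N^{-1/3}\le c_0$, $b\le\gamma^2$ and $\kappa:=(\omega/\gamma)\sqrt d\log N\le c_0$. The constants are absolute.

The values of $c$ and $C$ may change from line to line.

**Theorem 3.1.** *For small enough $c_0$, the following holds in both regimes. For $1\le n\le N$,*
$$
\|F(z_n)\|_1\le E_n\le10H,\qquad \|F(z_n)-m_n\|_1+\|\delta m_n\|_1\le C\kappa E_n. \tag{1}
$$
*For $1/b\le p\le q\le N$,*
$$
E_q\le2E_p,\qquad W_q+c\sum_{n=p+1}^qD_n\le W_p+C\kappa E_p. \tag{2}
$$

This theorem does not need Assumption 2.2. Its proof is in Appendix A.

## 4 Global Convergence

*How fast does the dissipation in Theorem 3.1 reduce the gradient?* Section 4.1 answers this for given hyperparameters, and Section 4.2 tunes them. Proofs are in Appendix B.

### 4.1 Contraction of the Energy

**Proposition 4.1.** *In either regime, suppose Assumption 2.2(ii) holds, and let $M$ be an integer with*
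$$M\ge20R/h,\qquad bM\ge\log(eH/\sqrt\epsilon).$$
*There is a constant $B$ such that, if $\kappa\le1/B$,*
$$
\|F(z_N)\|_1\le B\Big(H\exp\Big(-\frac{N}{B\,bM^2}\Big)+d\sqrt\epsilon\Big).
$$
*The constant $B$ depends only on $(\beta,d)$ in (Alt), and only on $d$ in (Sim). In (Alt) with $M\ge b^{-3/2}$, it depends only on $\beta$.*

### 4.2 Acceleration of Adam in Zero-Sum Games

Given a constant $A$, put
$$
\Lambda=\log(3dN),\qquad M=\Big\lceil\sqrt{N/(Ab\Lambda)}\Big\rceil,\qquad h=20R/M. \tag{3}
$$

**Theorem 4.2.** *For each $\beta\in(-1,0)$ there are constants $A,C$, depending only on $\beta$, with the following property. Let $f$ be convex–concave and let*
$$\sqrt{A\Lambda^3/N}\le1-\rho\le1/A.$$
*Run Alt-Adam with (3) and $\sqrt\epsilon=ALh$. Under Assumption 2.2,*
$$
\frac1d\|F(z_N)\|_1\le C\,LR\,\sqrt{\frac{(1-\rho)\Lambda}{N}} .
$$
*If $A$ and $C$ may also depend on $d$, the same holds for $A\Lambda^3/N\le1-\rho\le1/A$.*

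The largest permitted values of $\rho$ give
$$
\frac1d\|F(z_N)\|_1\le C(\beta)\frac{LR\,\Lambda^{5/4}}{N^{3/4}}
\qquad\text{and}\qquad
\|F(z_N)\|_1\le C(\beta,d)\frac{LR\,\Lambda^2}{N}.
$$
In the same units, the guarantee for extragradient is $\frac1d\|F(z_N)\|_1=O(LR/\sqrt N)$.

For a bilinear game with smallest nonzero singular value $\sigma$, condition (i) holds with $R=20\|F(z_0)\|_1/\sigma$. In fixed dimension, Alt-Adam then halves the gradient in $\tilde O(L/\sigma)$ steps. Constant-step extragradient needs order $(L/\sigma)^2$ steps in the worst case.

Acceleration also occurs without alternation and without the zero-sum structure.

**Theorem 4.3.** *For each $d$ there are constants $A,C,N_0$ with the following property. For $N\ge N_0$, run Adam-DA on a monotone game with (3) and*
$$\beta=-1+N^{-1/3},\qquad \rho=1-A\Lambda^3/N,\qquad \sqrt\epsilon=A\Lambda N^{1/3}Lh .$$
*Under Assumption 2.2, $\|F(z_N)\|_1\le C\,LR\,\Lambda^3N^{-2/3}$.*

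This is consistent with the instability found by Feng et al. (2026). The equilibrium of a bilinear game does repel Adam-DA. Nevertheless, Adam-DA reaches a prescribed small neighborhood of it faster than extragradient does in the worst case.

## 5 Implicit Gradient Regularization

*Is the speedup caused by a large $\rho$ and by coordinate-wise normalization?* Two lower bounds show that both are needed. They use
$$f(x,y)=axy,\qquad z_0=(r,0),\qquad 0<a\le L,$$
which satisfies Assumption 2.2(i) with $R=20r$. We restrict to $Lh\le2\sqrt\epsilon$, because a larger step makes even the minimizer of $Lx^2/2$ linearly unstable. Proofs are in Appendix C.

**Theorem 5.1.** *For each $\beta\in(-1,0)$ there is $c\in(0,1]$ with the following property. Let $Lh\le2\sqrt\epsilon$, $(1-\rho)N\ge1$ and $a=cL\sqrt{(1-\rho)/N}$. Then Alt-Adam satisfies*
$$\|F(z_N)\|_1\ge\frac{ar}2=\frac{c}{40}\,LR\,\sqrt{\frac{1-\rho}N}.$$

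Theorem 4.2 is therefore tight up to a factor $O(\sqrt\Lambda)$ for every $\rho$ in its range. Increasing $\rho$ lowers the worst-case $\ell_1$ gradient norm by the factor $\sqrt{1-\rho}$, and a fixed $\rho$ cannot improve the exponent $1/2$.

**Proposition 5.2.** *Replace the update by $z_{n+1}=z_n-\eta_nm_n$, where the $\eta_n\in[0,2/L]$ are scalars, possibly chosen adaptively. For $a=c(\beta)L/\sqrt N$, we have $\|F(z_N)\|_1\ge ar/2$. The same holds for extragradient and optimistic gradient descent-ascent with these step sizes.*

The hard instance is the familiar slow rotation (Golowich et al., 2020). We include the proposition to show that the separation holds under our assumptions and in our norms.

## 6 Conclusions

In monotone games, Adam's second-moment estimate damps rotations, and with negative momentum this damping gives accelerated last-iterate rates. Three questions remain open: whether $3/4$ is the true dimension-free exponent, whether $R$ can be replaced by the initial distance in fixed dimension, and how much of the speedup survives gradient noise.

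## A Additional Materials for Section 3

The proof of Theorem 3.1 combines an inequality supplied by the game (A.2) with a scalar inequality for each coordinate of Adam (A.3). The constant $c_0$ is chosen last.

### A.1 Basic Estimates

Put $\theta=|\beta|/(1+|\beta|)$ and $\theta_n=\theta(1-\beta^n)\in[0,1)$. Then $\gamma/2\le1-2\theta\le\gamma$. The sequence $b_n$ decreases, and $b\le b_n\le b+1/(n+1)$. For $n\ge1$, the definitions give
$$
g_n=m_n-\theta_n\delta m_n,\qquad s_n^2-s_{n-1}^2=b_n(g_n^2+\epsilon-s_{n-1}^2). \tag{4}
$$
The weights defining $m_n$ sum to one, so summation by parts gives
$$
|m_n-g_n|\le\frac{2}{1-|\beta|^{n+1}}\sum_{k=1}^n|\beta|^{n-k}|\delta g_k|. \tag{5}
$$
The coefficients in (5) sum to at most $2/\gamma$. Lipschitz continuity gives
$$\|\delta g_k\|\le2\ell(\|u_{k-1}\|+\|u_k\|),\qquad \|F(z_n)-g_n\|\le\ell\|u_n\|.$$

The energy $W_n$ is at least each of $2\|m_n\|_1$, $2d\sqrt\epsilon$, $\|s_n\|_1$ and $\sqrt\epsilon\|u_n\|^2$. Let $U_n=(E_n/\sqrt\epsilon)^{1/2}\ge\sqrt d$. Then $\|u_k\|\le|\beta|^{-(n-k)/2}U_n$ for $k\le n$, and (5) yields
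$$
\|\delta g_n\|\le C\ell U_n,\qquad \|m_n-g_n\|+\|\delta m_n\|\le C\ell U_n/\gamma,\qquad \ell U_n^2=\omega E_n. \tag{6}
$$
Multiplying by $\sqrt d\le U_n$ proves the second inequality in (1). It follows that $\|F(z_n)\|_1\le E_n$.

In (Alt), let $n_0$ be a sufficiently large constant depending on $\beta$. In (Sim), let $n_0=\lceil\gamma^{-1}\log N\rceil$. In both cases,
$$1/\gamma\le n_0\le1/b,\qquad n_0\omega\le C\kappa,\qquad |\beta|^{n_0}\le\min\{\gamma^3,1/2\}.$$
By (4), $\delta g_n=(1-\delta\theta_n)\delta m_n-\theta_{n-1}\delta^2m_n$, where $|\delta\theta_n|=|\beta|^n$. Hence
$$
|\delta m_n|\le2|\delta g_n|+2|\delta^2m_n|\qquad(n>n_0). \tag{7}
$$
The definition of $s_{n-1}$ also gives
$$
s_{n-1}^2\ge\frac{b_n}2\sum_{k=1}^Tg_{n-k}^2\qquad(T\le n,\ \rho^T\ge1/2). \tag{8}
$$

**The first $n_0$ steps.** Let $\bar U_n=\max_{k\le n}\|u_k\|$ and $a=\sum_{k=1}^{n_0}|\delta g_k|$. Since $s_n^2-\epsilon$ is a weighted mean of the $g_k^2$, for $n\le n_0$ we have
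$$|g_n|-a\le s_n\le|g_0|+a+\sqrt\epsilon.$$
Thus $|m_n|\le s_n+r_n$, where $r_n=a+|m_n-g_n|$ satisfies $\|r_n\|\le Cn_0\ell\bar U_{n_0}$. This gives $\bar U_{n_0}\le\sqrt d+C\kappa\bar U_{n_0}$, so $\bar U_{n_0}\le2\sqrt d$.

Summing $w_n\le3s_n+\sqrt\epsilon+2r_n^2/\sqrt\epsilon$ over the coordinates gives $W_n\le3H+(1+C\kappa)d\sqrt\epsilon$. Therefore
$$E_n\le5H\qquad(n\le n_0). \tag{9}$$

**Negligible terms.** Call a sequence $A_n$ *negligible* if
$$\Big|\sum_{n=p+1}^qA_n\Big|\le C\kappa\max_{p\le n\le q}E_n\qquad\text{for all }n_0\le p<q\le N.$$
Write $\doteq$ and $\preceq$ for equality and inequality up to a negligible sequence.

If $|A_n|\le C\kappa E_n$, then $A_n\doteq A_{n-1}$ by telescoping. By (6) and $E_{n-1}\le E_n/|\beta|$, we may therefore shift time by a bounded amount in terms of the forms
$$\langle\delta g,u\rangle,\quad\langle\delta m,u\rangle,\quad\ell\|\delta u\|^2,\quad\|\delta^2g\|^2/\ell,\quad\gamma\|\delta^2m\|^2/\ell .$$
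We may do so separately for each player.

### A.2 The Inequality Supplied by the Game

**Lemma A.1.** *(a) For any points $a_0,a_1,a_2$,*
$$\|F(a_0)-2F(a_1)+F(a_2)\|^2\le8L\langle F(a_2)-F(a_0),a_2-a_0\rangle+2L^2\|a_0-2a_1+a_2\|^2.$$
*(b) Let $f$ be convex–concave, and consider the rectangle with opposite corners $z=(x,y)$ and $z'=(x',y')$. For each side, let $e$ be the change along that side of the partial gradient in the moving variable. Then*
$$\langle F(z')-F(z),z'-z\rangle\ge\frac1{2L}\sum_{\text{sides}}\|e\|^2.$$

*Proof.* (a) Put $\bar a=(a_0+a_2)/2$, $\bar F=(F(a_0)+F(a_2))/2$, $r=F(\bar a)-\bar F$ and $v=\bar a-r/(2L)$. Averaging the monotonicity inequalities for $(v,a_0)$ and $(v,a_2)$ gives
$$\tfrac14\langle F(a_2)-F(a_0),a_2-a_0\rangle\ge\langle F(v)-\bar F,\bar a-v\rangle\ge\|r\|^2/(4L).$$
The second difference of $F$ has norm at most $2\|r\|+2L\|\bar a-a_1\|$, and the claim follows.

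(b) Let $\mathcal B_\varphi(a',a)=\varphi(a')-\varphi(a)-\langle\nabla\varphi(a),a'-a\rangle$. The left side equals
$$\mathcal B_{f(\cdot,y)}(x',x)+\mathcal B_{f(\cdot,y')}(x,x')+\mathcal B_{-f(x,\cdot)}(y',y)+\mathcal B_{-f(x',\cdot)}(y,y').$$
Now use the standard inequality $\mathcal B_\varphi(a',a)\ge\|\nabla\varphi(a')-\nabla\varphi(a)\|^2/(2L)$ for convex $L$-smooth $\varphi$. ∎

**Lemma A.2.** *Let $G_n=\langle\delta g_n,u_n^+\rangle$ in (Alt), and $G_n=2\langle\delta g_n,u_{n-1}\rangle$ in (Sim). Then*
$$G_n+c\|\delta^2g_n\|^2/\ell\preceq C\ell\|\delta u_n\|^2 .$$

*Proof.* In (Sim), Lemma A.1(a) at $z_{n-2},z_{n-1},z_n$ gives
$$\langle\delta g_n^+,u_{n-1}^+\rangle+\|\delta^2g_n\|^2/(8\ell)\le\ell\|\delta u_{n-1}\|^2/4.$$
Shifting time,
$$\langle\delta g_n^+,u_{n-1}^+\rangle\doteq2G_n+\langle\delta g_n,\delta^2u_n\rangle\doteq2G_n-\langle\delta^2g_n,\delta u_{n-1}\rangle .$$
Young's inequality completes this case.

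In (Alt), put $z_n'=(x_{n+1},y_n)$ and define $e_n=(e_n^x,e_n^y)$ by
$$F(z_n')=(g_n^x+e_n^x,\ g_n^y),\qquad F(z_{n+1})=(g_{n+1}^x,\ g_n^y+e_n^y).$$
Then $\|e_n\|\le\ell\|u_n\|$, so terms $\langle e,u\rangle$ and $\|e\|^2/\ell$ may also be shifted. Since $\delta z_n=-hu_{n-1}$ and $\delta z_n'=-h(u_n^x,u_{n-1}^y)$,
$$
-\frac1h\Big[\langle\delta F(z_n),\delta z_n\rangle+\langle\delta F(z_n'),\delta z_n'\rangle\Big]\doteq G_n+\langle\delta e_n,u_n\rangle\doteq G_n-\langle e_{n-1},\delta u_n\rangle. \tag{10}
$$
By Lemma A.1(b), the bracket is at least $(\|e_{n-1}\|^2+\|e_{n-1}^y\|^2+\|e_n^x\|^2)/(2L)$. With Young's inequality, this gives
$$G_n+\|e_n\|^2/(2\ell)\preceq\ell\|\delta u_n\|^2/2. \tag{11}$$

Next use two-step differences in (10). This replaces $(g,e,u)$ by $(g^+,e^+,u^+)$, and turns $G_n$ into
$$
\langle\delta g_n^+,u_n+2u_{n-1}+u_{n-2}\rangle\doteq4G_n+\langle\delta g_{n-1},\delta u_n-\delta u_{n-2}\rangle\doteq4G_n-\langle\delta^2g_n^+,\delta u_{n-1}\rangle .
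$$
Apply Lemma A.1(a) to both sequences $z_n$ and $z'_n$. The $x$-part of $F(z_n)$ is $g_n^x$, and the $y$-part of $F(z_n')$ is $g_n^y$. Hence
$$
4G_n+\frac{\|\delta^2g_n\|^2}{8\ell}\preceq\langle\delta^2g_n^+,\delta u_{n-1}\rangle+\langle e_{n-1}^+,\delta u_n^+\rangle+\frac\ell2\|\delta u_n\|^2\preceq\frac{\|\delta^2g_n\|^2}{16\ell}+\frac{\|e_n\|^2}{2\ell}+C\ell\|\delta u_n\|^2 .
$$
Adding (11) proves the lemma. ∎

We now pass from $g$ to $m$. In Lemma A.2, replace $g_n$ by $(1-\theta)m_n+\theta m_{n-1}$. By (4) and (6), this changes each term by at most $C|\beta|^n\omega E_n/\gamma^2$. The change is negligible, since $\sum_{n>n_0}|\beta|^n\le\gamma^2$.

For any vectors $v,v'$,
$$\|(1-\theta)v+\theta v'\|^2\ge(1-2\theta)^2\|v\|^2+\theta(1-2\theta)(\|v\|^2-\|v'\|^2).$$
Taking $v=\delta^2m_n$ and $v'=\delta^2m_{n-1}$ gives $\gamma^2\|\delta^2m_n\|^2/(4\ell)\preceq\|\delta^2g_n\|^2/\ell$. Shifting time also gives
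$$
G_n\doteq\langle\delta m_n,u_n^+\rangle+\begin{cases}2\theta\langle\delta m_n,\delta u_n\rangle-\theta\langle\delta^2m_n,\delta u_n\rangle&\text{in (Alt)},\\-(1-2\theta)\langle\delta m_n,\delta u_n\rangle&\text{in (Sim)}.\end{cases}
$$
In (Alt), absorb the last term by Young's inequality. Put $\mu=2\theta$ in (Alt) and $\mu=2\theta-1$ in (Sim). We have proved
$$
\sum_iJ_{n,i}+\frac c\ell\big(\|\delta^2g_n\|^2+\gamma^2\|\delta^2m_n\|^2\big)\preceq0,\qquad J_n:=\delta m_n\,u_n^++\mu\,\delta m_n\,\delta u_n-C\ell(\delta u_n)^2. \tag{12}
$$

### A.3 Proof of Theorem 3.1

Fix a coordinate and a step $n>n_0$. Write $m,s$ for the values at time $n-1$, and $m',s',g$ for those at time $n$. Direct expansion gives
$$\delta m\,u^+=\delta w+\delta s\,\frac{mm'+\epsilon-ss'}{ss'}.$$
By (4), $g^2+\epsilon-ss'=\delta s\,((s+s')/b_n-s)$. Also $g$ lies between $m$ and $m'$. Therefore
$$
\delta m\,u^+\ge\delta w+Y-\frac{|\delta s|}{ss'}|mm'-g^2|,\qquad|mm'-g^2|\le|g||\delta m|+(\delta m)^2. \tag{13}
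$$

For $\eta\le1/2$, call the step *$\eta$-regular* if $b_n\le\eta$ and $b_ng^2\le\eta s^2$. At such a step, $|\delta s|\le\eta s$ and $|g\,\delta s|\le s^{3/2}\sqrt{\eta Y}$. The error term in (13) is then at most
$$2\sqrt{\eta XY}+2\eta X\le Y/4+6\eta X.$$
From $\delta u=\delta m/s-m'\delta s/(ss')$ we get
$$\sqrt s\,|\delta u-\delta m/s|\le2\sqrt{\eta Y}+2\eta\sqrt X.$$
Thus $|\delta m\,\delta u-X|\le Y/4+6\eta X$ and $\ell(\delta u)^2\le C\omega(X+Y)$. Every $\eta$-regular step therefore satisfies
$$
J\ge\delta w+Y/4+(\mu-12\eta-C\omega)X. \tag{14}
$$

**Regime (Alt).** Take $\eta=\theta/24$ and an even integer $K>40/\eta$. Choose $n_0$ and $c_0$ so that $n_0>K+3$, $\rho^K\ge1/2$, and $b_n\le\eta$ for $n>n_0$. At regular steps, (14) gives $J\ge\delta w+Y/4+\theta X$.

At an irregular step, (8) places $(g_n,\dots,g_{n-K})$ in the closed cone
$$\Big\{v\in\mathbb R^{K+1}:\ \sum_{k=1}^Kv_k^2\le2v_0^2/\eta\Big\}.$$
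This cone contains no nonzero affine sequence. Indeed, such a sequence has $v_0=2v_k-v_{2k}$, so $v_0^2\le5(v_k^2+v_{2k}^2)$. Summing over $1\le k\le K/2$ gives $Kv_0^2/2\le20v_0^2/\eta$, which forces $v=0$.

By compactness, the second differences control the whole vector on this cone. Together with (7), this gives
$$g^2+m^2+m'^2\le CQ,\qquad Q:=(\delta^2m_n)^2+\sum_{k=0}^{K-2}(\delta^2g_{n-k})^2 .$$
Now use (13), $|\delta s|/(ss')\le1/\sqrt\epsilon$ and $|\delta u|\le(|m|+|m'|)/\sqrt\epsilon$. At every step, regular or not,
$$J\ge\delta w+Y/4+\theta X-C\omega Q/\ell.$$
After summing over coordinates and shifting time, the last term is absorbed in (12) for small $\omega$. We obtain
$$\delta W_n+cD_n\preceq0. \tag{15}$$

**Regime (Sim).** We show that every step $n>n_0$ is $C\gamma$-regular. First, $b_n\le\gamma$, so $s_n\ge s_{n-1}/2$. Apply (8) with $T=\lceil1/\gamma\rceil$, and put $a_n=\sum_{k=0}^{T-1}|\delta g_{n-k}|$. Then
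$$|g_n|/s_{n-1}\le\sqrt{2\gamma/b_n}+a_n/\sqrt\epsilon,\qquad\|a_n\|+\|m_n-g_n\|\le C\ell\bar U_n/\gamma .$$
Hence $\|u_n\|\le C\sqrt{d\gamma/b_n}+C\kappa\bar U_n$. Since $b_n$ decreases and $\bar U_{n_0}\le2\sqrt d$,
$$\bar U_n\le C\sqrt{d\gamma/b_n}. \tag{16}$$
Substituting back and using $\omega\sqrt d\le\gamma$ gives $b_ng_n^2\le C\gamma s_{n-1}^2$, as required.

Since $|\mu|\le\gamma$, (14) now gives $J\ge\delta w+Y/4+\gamma X-C\gamma X$. By (6) and (7),
$$\gamma\sum_iX_{n,i}\le C\gamma\omega^2E_n+C\frac\omega\gamma\cdot\frac{\gamma^2\|\delta^2m_n\|^2}\ell .$$
The first term is negligible, because $N\gamma\omega^2=(\omega/\gamma)^2\le\kappa$. The second is absorbed in (12). So (15) holds here too.

**Conclusion.** For $n_0\le p\le q\le N$, (15) states that
$$W_q+c\sum_{n=p+1}^qD_n\le W_p+C\kappa\max_{p\le n\le q}E_n.$$
The maximum is at most $\max\{E_p,W_{p+1},\dots,W_q\}$. Applying the last inequality at each intermediate time shows that it is at most $2E_p$. This proves (2). Together with (9), it gives $E_n\le10H$. ∎

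## B Additional Materials for Section 4

### B.1 A Window with Little Dissipation Has Little Energy

**Lemma B.1.** *In the setting of Proposition 4.1 there is $\tau>0$, with the same dependence as $B$, such that the following holds. Let $I=\{p+1,\dots,p+M\}$ with $1/b\le p\le N-M$. Let $E\ge\max_{p\le n\le p+M}E_n$ and $\Delta=\sum_{n\in I}D_n$. If*
$$d\sqrt\epsilon+bM\Delta+\kappa E\le\tau E,$$
*then $\min_{n\in I}W_n\le E/8$.*

*Proof.* Let $\Delta_i$ be the contribution of coordinate $i$ to $\Delta$. Put $S_i=s_{p,i}$ and $S=\sum_iS_i$. On $I$ we have $b\le b_n\le2b$ and $s_n\ge s_{n-1}/2$. We may assume $b\le\gamma/4$ and $M\ge1/b\ge20$.

**Step 1: estimates on the window.** Since $|\delta\sqrt{s_n}|\le\sqrt{b_nY_n}$, Cauchy–Schwarz gives, for $n\in I$,
$$
|\sqrt{s_{n,i}}-\sqrt{S_i}|\le\sqrt{2bM\Delta_i},\qquad\sum_i|s_{n,i}-S_i|\le3\sqrt\tau E. \tag{17}
$$
Let $P_n=\|(m_n^2+\epsilon-s_n^2)/s_n\|_1$. By (4),
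$$\frac{|g_n^2+\epsilon-s_n^2|}{s_n}\le3\sqrt{\frac{s_{n-1}Y_n}b},\qquad\frac{|m_n^2-g_n^2|}{s_n}\le C\sqrt{X_n(w_n+w_{n-1})}.$$
Thus $P_n\le C\sqrt{ED_n/b}$. Since $bM\ge1$ and $W_n\le2\|s_n\|_1+P_n$,
$$
\frac1M\sum_{n\in I}P_n\le C\sqrt\tau E,\qquad W_n\le2S+P_n+6\sqrt\tau E. \tag{18}
$$
It therefore suffices to prove $S\le E/20$.

We also need to bound the velocity. By (4) and $1-t\le-\log t$,
$$bg_n^2/s_n^2\le1-(1-b_n)s_{n-1}^2/s_n^2\le\log(s_n^2/s_{n-1}^2)+4b.$$
Since $\sqrt\epsilon\le s_n\le10H$, the hypothesis on $bM$ gives $\sum_Ig_n^2/s_n^2\le CM$ in each coordinate. We claim that
$$
\sum_{n\in I}u_{n,i}^2\le CM\ \text{ for each }i\text{ in (Alt)},\qquad\sum_{n\in I}\|u_n\|^2\le CdM\ \text{ in both regimes}. \tag{19}
$$

In (Alt), $u_n^2\le C\sum_{k\le n}|\beta|^{n-k}g_k^2/s_n^2$. Use $s_n^2\ge(1-2b)^{n-k}s_k^2$ for $k>p$, and $s_n^2\ge b\rho^{n-k}g_k^2$ for $k\le p$. Summing over $I$ gives the bound $CM+C/b$.

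In (Sim), (5) gives
$$\|u_n\|^2\le2\|g_n/s_n\|^2+C(\omega^2/\gamma)\sum_{k\le n}|\beta|^{n-k}\|u_k\|^2.$$
Sum over $I$. The terms with $k>p$ have total coefficient at most $C\kappa^2$ and are absorbed on the left. By (16), those with $k\le p$ contribute at most $Cd/b$. This proves (19).

**Step 2: regime (Alt) with $M\ge b^{-3/2}$.** Fix a small constant $\eta=\eta(\beta)$. Call coordinate $i$ *quiet* if $bM\Delta_i+\sqrt\epsilon\le\eta S_i$. For a quiet coordinate, (17) and $1/(bM)\le\sqrt b$ give
$$s_{n,i}=(1+O(\sqrt\eta))S_i,\qquad\Delta_i\le\eta\sqrt b\,S_i,\qquad\sum_{n\in I}(\delta m_{n,i})^2\le C\eta\sqrt b\,S_i^2 .$$

Suppose that $|m_{k,i}|\le S_i/4$ for some $k\in I$. At least $b^{-1/2}$ indices $n\in I$ satisfy $|n-k|\le b^{-1/2}$. For each of them, Cauchy–Schwarz and (4) give $|g_{n,i}|\le S_i/4+C\sqrt\eta S_i\le S_i/2$. Hence
$$Y_{n,i}=\frac{b_n(g_{n,i}^2+\epsilon-s_{n-1,i}^2)^2}{s_{n-1,i}(s_{n-1,i}+s_{n,i})^2}\ge cbS_i .$$
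So $\Delta_i\ge c\sqrt bS_i$, which is impossible for small $\eta$.

Thus $|m_{n,i}|>S_i/4$ throughout $I$. The increments of $m_{n,i}$ are at most $C\sqrt\eta S_i$, so it has a constant sign $\sigma_i$, and $\sigma_iu_{n,i}\ge1/5$.

For the coordinates that are not quiet, (17) shows that $\sum s_{n,i}\le C\tau E$ for $p\le n\le p+M$. Since $m_{n,i}^2\le s_{n,i}w_{n,i}$, these coordinates satisfy $\sum|m_{n,i}|\le C\sqrt\tau E$.

Choose $z^*\in\mathcal Z$ with $\|z^*-z_{p+1}\|_\infty\le R$. Let $k=p+M$ and $\xi=(z^*-z_k)/(hM)$. By (19), $\|\xi\|_\infty\le C$. For quiet $i$,
$$\sigma_i\xi_i\ge\frac{M-1}{5M}-\frac1{20}\ge\frac1{10}.$$
Monotonicity and (1) now give
$$0\ge\langle F(z_k),\xi\rangle\ge\frac1{40}\sum_{i\text{ quiet}}S_i-C\sqrt\tau E.$$
Hence $S\le C\sqrt\tau E\le E/20$, for a $\tau$ depending only on $\beta$.

**Step 3: fixed dimension, in either regime.** Here monotonicity rules out the remaining sign changes. We write $o(1)$ for quantities that tend to zero with $\tau$, uniformly for fixed $d$ (and fixed $\beta$ in (Alt)). Suppose that $S>E/20$.

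*The large coordinates.* Order the coordinates so that $S_1\ge\dots\ge S_d$. Fix $\eta=c/d$ with $c$ small. Let $r$ be the least index with
$$S':=\sum_{i>r}S_i\le\eta S_r.$$
Up to index $r$, each tail sum is at least $\eta/2$ times the preceding one. Hence $S_r\ge(\eta/2)^dS$. For $i\le r$, (17) then gives
$$s_{n,i}=(1+o(1))S_i,\qquad\big||u_{n,i}|-1\big|\le|u_{n,i}^2-1|\le P_n/s_{n,i}+o(1). \tag{20}$$

*Two good times.* Let $\varphi_n=P_n/(\sqrt\tau E)+\|u_n\|^2/d$. By (18) and (19), $\sum_I\varphi_n\le CM$. Call $k\in I$ *good* if $\varphi$ has mean at most $C'$ on every interval $[t,k]\subset I$.

Selecting violating intervals greedily from the right covers the other indices by disjoint intervals of total length at most $CM/C'$. So, for a large constant $C'$, there are good indices $j<k$ with $k-j\ge M/4$. By (18) at time $j$, and by (2),
$$W_t\le2S+o(E)\qquad(j\le t\le k). \tag{21}$$

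*The last sign change.* For $i\le r$, (20) gives $u_{k,i}=\sigma_i+o(1)$ with $\sigma_i=\pm1$. Let $t$ be the last index in $[j,k)$ at which $\sigma_im_{t,i}\le0$ for some $i\le r$. If there is none, let $t=j$.

Any such coordinate has $|m_{t,i}|\le|\delta m_{t+1,i}|=o(E)$ by (1). Hence $\sigma_iu_{n,i}=|u_{n,i}|+o(1)$ for all $i\le r$ and $t\le n\le k$. Put
$$\bar u=\frac{z_t-z_k}{h(k-t)}=\frac1{k-t}\sum_{n=t}^{k-1}u_n .$$
Since $k$ is good, (20) gives $\bar u_i=\sigma_i+o(1)$ for $i\le r$. Also $\|\bar u\|^2+\|u_k\|^2\le Cd$. Therefore
$$\langle m_k,\bar u\rangle\ge S-CdS'-o(E). \tag{22}$$

Suppose that a coordinate $i_0\le r$ changes sign at $t$, so $m_{t,i_0}\bar u_{i_0}\le0$. Young's inequality, (17) and (21) give
$$2\langle m_t,\bar u\rangle\le\sum_i\frac{m_{t,i}^2}{s_{t,i}}+\sum_{i\ne i_0}s_{t,i}\bar u_i^2\le2S-S_r+CdS'+o(E).$$
Monotonicity and (1) give $\langle m_t,\bar u\rangle\ge\langle m_k,\bar u\rangle-o(E)$. With (22), this yields $S_r\le Cd\eta S_r+o(E)$. That is impossible when $c$, and then $\tau$, are small.

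So there is no sign change, and $t=j$. Choose $z^*\in\mathcal Z$ with $\|z^*-z_j\|_\infty\le R$. The vector $(z^*-z_k)/(h(k-j))$ differs from $\bar u$ by at most $1/5$ in each coordinate. Also $\|m_k\|_1\le W_k/2\le S+o(E)$. Monotonicity, (1) and (22) now give
$$0\ge\tfrac45S-Cd\eta S-o(E),$$
which is again impossible. Hence $S\le E/20$. ∎

### B.2 Proof of Proposition 4.1

Take $B$ large enough that $\kappa\le\tau/3$. Fix $p\ge1/b$ and put $E=2E_p$. By (2), $E_n\le E$ for $p\le n\le N$, and $\sum_{p<n\le N}D_n\le CE$.

If $d\sqrt\epsilon>\tau E/3$, then $E_N\le3d\sqrt\epsilon/\tau$ and we are done.

Otherwise, let $n_1=\lceil3CbM/\tau\rceil$ and $q=p+(n_1+1)M$, and suppose $q\le N$. One of the first $n_1$ windows of length $M$ after $p$ has $bM\Delta\le\tau E/3$. Lemma B.1 gives an index $n\le q-M$ with $W_n\le E/8$. By (2), all later values of $W$ are at most $E/4$. Since $|\beta|^M\le e^{-\gamma/b}\le1/4$,
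$$E_q\le\max\{|\beta|^ME_n,\ E/4\}\le E_p/2.$$

Start at $p=\lceil1/b\rceil\le M$, where $E_p\le10H$. The energy halves every $O(bM^2/\tau)$ steps until the first case applies. Since $\|F(z_N)\|_1\le E_N\le 10H$, the proposition follows for all $N$. ∎

### B.3 Proofs of Theorems 4.2 and 4.3

Choose $A\ge4B$ sufficiently large.

* In Theorem 4.2, $b\le1/A$ and $\kappa=1/A$, so (Alt) applies.
* In Theorem 4.3, $\kappa\le\sqrt d/A$, and $b\le\gamma^2$ for $N\ge N_0$, so (Sim) applies.

If $\|F(z_0)\|_1\le d\sqrt\epsilon$, then (1) already gives $\|F(z_N)\|_1\le20d\sqrt\epsilon$. Otherwise, (1) shows that Assumption 2.2(i) implies (ii). We may therefore assume (ii).

In all cases $bN\ge A\Lambda^3$, so $bM\ge\Lambda$ and $M\le N$. Since $\|F(z_0)\|_1\le dLR$ and $\sqrt\epsilon\ge Lh$,
$$H/\sqrt\epsilon\le d(1+M/20)\le dN.$$
Thus Proposition 4.1 applies. In the first range of Theorem 4.2 we also have $b^{3/2}M\ge\sqrt{b^2N/(A\Lambda)}\ge1$, so there $B$ depends only on $\beta$.

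Finally, $N/(BbM^2)\ge A\Lambda/(4B)\ge\Lambda$, which gives $\|F(z_N)\|_1\le2Bd\sqrt\epsilon$. Substituting the chosen $\epsilon$ and $h\le20R\sqrt{Ab\Lambda/N}$ proves both theorems. ∎

## C Additional Materials for Section 5

Here $F(z)=az^\perp$, where $(x,y)^\perp=(y,-x)$. Constants depend only on $\beta$.

### C.1 Proof of Theorem 5.1

Let $\phi(t)=\sqrt{t^2+\epsilon}$ and $\psi=\phi-\sqrt\epsilon$. Put
$$\Phi_n=\sum_i\psi(F_i(z_n)),\qquad \nu_n=\phi'(F(z_n)),\qquad\lambda=ah/\sqrt\epsilon .$$
Then $\|\nu_n\|^2\le2\Phi_n/\sqrt\epsilon$ and $\lambda\le2c\sqrt{b/N}\le2cb$.

For $k\le n$, each coordinate of $\delta g_k$ and of $g_k-F(z_k)$ is at most $ah\bar U_n$ in absolute value. By (5), $|m_n-g_n|\le Cah\bar U_n$.

The number $s_n$ is the root mean square of the $\phi(g_k)$ under weights proportional to $\rho^{n-k}$. Under these weights, $(n-k)^2$ has mean at most $2/b^2$. Since $\phi$ is 1-Lipschitz, $|s_n-\phi(g_n)|\le\sqrt2\,ah\bar U_n/b$.

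Now $|u_n-\phi'(g_n)|\le(|m_n-g_n|+|s_n-\phi(g_n)|)/\sqrt\epsilon$ and $0\le\phi''\le1/\sqrt\epsilon$. Therefore
$$\|u_n-\nu_n\|\le C\lambda\bar U_n/b .$$
For small $c$, this implies $\bar U_n\le2\max_{k\le n}\|\nu_k\|$.

We have $F(z_{n+1})=F(z_n)-ahu_n^\perp$ and $\langle\nu_n,\nu_n^\perp\rangle=0$. Taylor's formula gives
$$|\Phi_{n+1}-\Phi_n|\le ah\|\nu_n\|\|u_n-\nu_n\|+\frac{(ah)^2\|u_n\|^2}{2\sqrt\epsilon}\le\frac{C\lambda^2}b\max_{k\le n}\Phi_k\le\frac{Cc^2}N\max_{k\le n}\Phi_k .$$
For small $c$, induction yields $\Phi_0/2\le\Phi_n\le2\Phi_0$ for $n\le N$. Since $\psi$ is even and convex with $\psi(0)=0$,
$$\psi(\|F(z_N)\|_1)\ge\Phi_N\ge\psi(ar)/2\ge\psi(ar/2).$$
As $\psi$ is increasing on $[0,\infty)$, the theorem follows. ∎

### C.2 Proof of Proposition 5.2

For extragradient, put $m_n=F(z_n-\eta_nF(z_n))$. For the optimistic method, put $m_n=2F(z_n)-F(z_{n-1})$ with $z_{-1}=z_0$. In all three cases, using (5) for momentum,
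$$\|m_n-F(z_n)\|\le C(a/L)\max_{k\le n}\big(\|m_k\|+a\|z_k\|\big).$$
For small $c$, this gives $\max_{k\le n}\|m_k\|\le2a\max_{k\le n}\|z_k\|$. Since $\langle z_n,F(z_n)\rangle=0$,
$$\big|\|z_{n+1}\|^2-\|z_n\|^2\big|\le C(a/L)^2\max_{k\le n}\|z_k\|^2=\frac{Cc^2}N\max_{k\le n}\|z_k\|^2.$$
For small $c$, induction gives $\|z_N\|\ge r/2$. Hence $\|F(z_N)\|_1\ge ar/2$. ∎
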